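# On the Possibility of Dimension Reduction for the Diamond Graph in Cotype 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brinkman and Charikar found $n$ points in $\ell_1$, modeled on the recursive diamond graph, that need $n^{\Omega(1)}$ dimensions of $\ell_1$ at any constant distortion. The same points need polynomial dimension in the nuclear norm. Both norms have cotype 2, and we ask how many dimensions these points need when a bounded cotype 2 constant is all that is required of the target. The answer is $(\log n)^2$, up to powers of $\log\log n$. For every fixed $\varepsilon>0$, a linear map embeds them with distortion $1+\varepsilon$ into a space of dimension $O(\log^2 n\log\log n)$ whose cotype 2 constant is bounded by a universal constant. Conversely, bounded distortion and a bounded cotype 2 constant force dimension $\Omega((\log n/\log\log n)^2)$. With a bounded cotype $q$ constant, for any fixed finite $q$, we prove the lower bound $(\log n)^{3/2-o(1)}$. It follows that every Banach space satisfying the Johnson–Lindenstrauss lemma, even with nonlinear maps, is superreflexive.

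Key Words and Phrases: Metric embedding, dimension reduction, diamond graph, cotype

## 1. Introduction

A map $\phi$ from a metric space $(M,\Delta)$ into a real normed space $X$ has *distortion* at most $D$ if, after rescaling,
$$\Delta(u,v)/D\le\|\phi(u)-\phi(v)\|\le\Delta(u,v)\qquad\text{for all }u,v\in M.$$
Johnson and Lindenstrauss [1984] proved that $n$ points of Euclidean space fit into $O(\log n)$ Euclidean dimensions with constant distortion. Brinkman and Charikar [2005] proved that $\ell_1$ behaves very differently. Their $n$-point set, which is within a factor 2 of the diamond graph metric, needs $n^{\Omega(1/D^2)}$ dimensions of $\ell_1$.

This set is not high-dimensional in every norm. Like all planar metrics, the diamond graph embeds into $\ell_\infty^{O(\log n)}$ with constant distortion [Krauthgamer et al. 2005]. The classical invariant separating $\ell_1$ from $\ell_\infty$ is cotype. Let $\xi_1,\xi_2,\dots$ be independent uniform signs. For $2\le q<\infty$, the *cotype $q$ constant* $C_q(X)$ is the least $C$ such that
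$$\Big(\sum_j\|u_j\|^q\Big)^{1/q}\le C\Big(\mathbb E\Big\|\sum_j\xi_ju_j\Big\|^2\Big)^{1/2}$$
for all finite sequences in $X$. We have $C_2(\ell_1)=\sqrt2$. By Maurey and Pisier [1976], a Banach space has no finite cotype exactly when it contains every $\ell_\infty^m$ almost isometrically.

Is cotype the reason that the diamond is incompressible in $\ell_1$? More precisely, *what is the least dimension of a space with bounded cotype 2 constant that contains the Brinkman–Charikar set with bounded distortion?* We have not seen this question raised before.

*Known Results.* Lee and Naor [2004] and Regev [2013] gave other proofs of the $\ell_1$ lower bound. Naor, Pisier and Schechtman [2020] extended it, for the same set, to all subspaces of the nuclear norm, which also has cotype 2. Brinkman, Karagiozova and Lee [2007] showed that series-parallel metrics embed into $n^{O(1/D^2)}$ dimensions of $\ell_1$ for large constant $D$. For our question, the best previous bounds that we know are this polynomial upper bound and the lower bound $\Omega(\log n)$ from volume.

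A related problem is to determine which Banach spaces satisfy the Johnson–Lindenstrauss lemma; see Naor [2018]. If the maps must be linear, the space is very close to Hilbert space [Johnson and Naor 2010]. For arbitrary maps, the lemma fails in $\ell_1$, in the nuclear norm, in spaces without finite cotype [Matoušek 1996], and in $\ell_p$ for $p>2$ [Naor and Ren 2026].

The space we build is a random quotient, in the tradition of Gluskin [1981]. Two recent works on the cotype of quotients are closest to it. Huang and Tikhomirov [2026] prove finite cotype for polytopes with independent Gaussian vertices, when the number of vertices is proportional to the dimension. Dilworth et al. [2026] prove cotype 2 for quotients of $L_1$ by subsequences of the Haar system, and hence for transportation cost spaces of diamond graphs, which have dimension $n-1$. Our vertices are strongly dependent, and their number is superpolynomial in the dimension.

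*Our Results.* For fixed $\varepsilon>0$, the Brinkman–Charikar set embeds with distortion $1+\varepsilon$ into a space with universally bounded cotype 2 constant and dimension $O(\log^2n\log\log n)$ (Theorem 2.1). This is a statement about that particular set, and the target is constructed for it. The exponent 2 is optimal, and every finite cotype forces an exponent of at least $3/2$ (Theorem 3.1). For sufficiently large fixed bounds on the distortion and on the cotype constant, the least dimension for this set is therefore as follows.

| Target | Least dimension | Source |
|---|---|---|
| any normed space | $\Theta(\log n)$ | known |
| cotype $q$, with $2<q<\infty$ fixed | between $(\log n)^{3/2-o(1)}$ and $(\log n)^{2+o(1)}$ | this paper |
| cotype 2 | $(\log n)^{2+o(1)}$ | this paper |
| subspace of $\ell_1$ or of the nuclear norm | $n^{\Theta(1)}$ | known |

We draw two consequences. A Banach space contains the diamond graphs in logarithmic dimension, with bounded distortion, if and only if it has no finite cotype (Corollary 3.4). Also, the Johnson–Lindenstrauss lemma fails in every Banach space that is not superreflexive, and in particular in every nonreflexive space (Corollary 3.5).

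*Organization.* Section 1.1 describes the point set, and Section 1.2 outlines the arguments. Section 2 constructs the embedding. Section 3 proves the lower bounds and their corollaries. Section 4 lists what remains open.

### 1.1. The Point Set

Fix $k\ge2$ and let $\Omega=\{0,1\}^k$. For a binary string $w$ of length $|w|\le k$, the *cylinder* $[w]$ consists of the elements of $\Omega$ that begin with $w$. We call $|w|$ its length.

The only level 0 edge is $(\emptyset,\Omega)$. A level $i$ edge has the form $(S,S')$, where $S'=S\cup[w]$, $|w|=i$, and $S$ is a union of other cylinders of length $i$. If $i<k$, this edge produces two vertices
$$S_0=S\cup[w0],\qquad S_1=S\cup[w1],$$
which form its *diagonal*. It also produces the four level $i+1$ edges $(S,S_b)$ and $(S_b,S')$, for $b=0,1$.

The diamond graph $G_k$ consists of all the vertices and the level $k$ edges, each of length 1. The indicator vectors of the vertices form a set $\mathcal P_k\subset\ell_1^\Omega$. Up to the order of the coordinates, this is the set of Brinkman and Charikar [2005, Section 3]. They show that the metrics of $G_k$ and $\mathcal P_k$ differ by a factor of at most 2. In both metrics, a level $i$ edge and its diagonal have length $2^{k-i}$. The number of points is $n=(2\cdot4^k+4)/3\le4^k$, so $k=\Theta(\log n)$.

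Each distance in $\mathcal P_k$ can be read approximately from a few cylinders.

**Claim 1.** *Let $u$ be the difference of two distinct points of $\mathcal P_k$, and let $\tau\ge1$ be an integer. There is a function $F_u:\Omega\to\{-1,0,1\}$, equal to a signed sum of at most $4\tau$ cylinder indicators, such that*
$$\sum_z u(z)F_u(z)\ge(1-2^{3-\tau})\|u\|_1.$$

*Proof.* For each $i$, a vertex is either a union of cylinders of length $i$, or lies between the two ends of a level $i$ edge in the inclusion order. Its indicator is therefore nonconstant on at most one cylinder of each length, and $u$ is nonconstant on at most two. The maximal cylinders on which $u$ is constant partition $\Omega$, and it follows that there are at most four of each length.

Let $\ell$ be the least length of such a cylinder on which $u\ne0$. Then $\|u\|_1\ge2^{k-\ell}$. Let $F_u$ equal $u$ on the maximal cylinders of lengths $\ell,\dots,\ell+\tau-1$, and $0$ elsewhere. The omitted mass is at most $4\sum_{i\ge\ell+\tau}2^{k-i}\le2^{3-\tau}\|u\|_1$. □

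### 1.2. Proof Overview

Place an independent Gaussian vector of length about 1 in $\mathbb R^d$ at each node of the binary tree of depth $k$. Send the coordinate vector indexed by $z\in\Omega$ to the signed sum $x_z$ along the branch $z$. The unit ball of our space is the convex hull of the points $\pm x_z$ and a small Euclidean ball. When we test $x_z$ against the vector at one node, the other nodes contribute an error of typical size $\sqrt{k/d}$. The largest error over all $2^k$ branches is about $k/\sqrt d$. Distances therefore survive once $d\gg k^2$.

The difficulty is the cotype, which does not pass to quotients. We use the standard dual approach (see Pisier [1986]). Given functionals $y_j$, we need a random functional of controlled norm whose correlation with each $\xi_j$ is $y_j$. The obvious candidate $\sum_j\xi_jy_j$ can be large on some of the $x_z$. We select about $k\log k$ branches that account for this, and replace the values on these branches by bounded ones. Two properties of the tree make the replacement possible. The associated Hilbert norm behaves well under pointwise Lipschitz maps, and it obeys a maximum principle.

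For the lower bounds, an embedding gives a martingale in the dual space with $k$ unit steps and expected final norm at least $k/D$. We bound this norm from above using Euclidean nets. One net suffices for cotype 2. For general cotype, we also round the steps to a net in the dual ball.

Throughout, $C$ and $c$ denote positive universal constants unless stated otherwise. The standard probabilistic inequalities that we use can be found in Ledoux and Talagrand [1991].

## 2. The Diamond Has Low Dimension in a Space of Cotype 2

**Theorem 2.1.** *There is a universal constant $K$ with the following property. For every $k\ge2$ and $0<\varepsilon\le1$, there are a normed space $X$ and a linear map $Q:\ell_1^\Omega\to X$ such that*
$$C_2(X)\le K,\qquad\dim X\le C_\varepsilon k^2\log k,$$
*and $Q$ has distortion at most $1+\varepsilon$ on $\mathcal P_k$. Here $C_\varepsilon$ is bounded by a polynomial in $1/\varepsilon$. In particular, $G_k$ embeds into $X$ with distortion at most $2(1+\varepsilon)$.*

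### 2.1. An Energy on the Coordinates

The Haar functions $h_*=1$ and $h_w=1_{[w0]}-1_{[w1]}$, for $|w|<k$, form a basis of $\mathbb R^\Omega$. Let $H$ be $\mathbb R^\Omega$ with the inner product in which this basis is orthonormal. Evaluation at $z$ is represented by
$$\kappa_z=h_*+\sum_wh_w(z)h_w,\qquad\langle F,\kappa_z\rangle_H=F(z),\qquad\|\kappa_z\|_H^2=k+1.$$
Since $1_{[wb]}=\frac12(1_{[w]}\pm h_w)$, induction shows that every cylinder indicator has $H$-norm at most 1.

For $A\subseteq\Omega$, let $H_A$ be the span of $\{\kappa_a:a\in A\}$, and let $\pi_A$ be the orthogonal projection onto $H_A$. A maximum over the empty set is taken to be 0. The next lemma says that $\|\cdot\|_H^2$ is a Dirichlet form in the sense of Beurling and Deny [1958], and records the resulting maximum principle.

**Lemma 2.2.** *There are numbers $c_{zz'}\ge0$ such that every $F\in H$ satisfies*
$$\|F\|_H^2=2^{-k}\sum_zF(z)^2+\sum_{\{z,z'\}}c_{zz'}\big(F(z)-F(z')\big)^2.\tag{1}$$
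*Moreover, $\|\pi_AF\|_\infty\le\max_{a\in A}|F(a)|$ for every $A\subseteq\Omega$.*

*Proof.* In the expansion of $1_{\{z\}}$, the coefficient of $h_*$ is $2^{-k}$ and that of $h_w$ is $2^{|w|-k}h_w(z)$. If $z\ne z'$ and their longest common prefix has length $j$, then
$$\langle1_{\{z\}},1_{\{z'\}}\rangle_H=4^{-k}\Big(1+\sum_{0\le i<j}4^i-4^j\Big)\le0.$$
Each row of this Gram matrix sums to $\langle1_{\{z\}},h_*\rangle_H=2^{-k}$. This gives (1), with $c_{zz'}=-\langle1_{\{z\}},1_{\{z'\}}\rangle_H$.

The functions agreeing with $F$ on $A$ form the coset $\pi_AF+H_A^\perp$, in which $\pi_AF$ is the unique element of least norm. Put $t=\max_{a\in A}|F(a)|$. Clipping $\pi_AF$ to $[-t,t]$ keeps its values on $A$, and by (1) does not increase its norm. So clipping leaves it unchanged. □

We next replace $\sum_j\xi_jF_j$ by a bounded function without much increase in energy. The tool is the imaginary Riesz product, which goes back to Salem and Zygmund; see Blei [2014] for its use as a continuous map into $L_2$.

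**Lemma 2.3.** *Suppose that $F_1,\dots,F_m\in H$ satisfy $\sum_jF_j(z)^2\le1$ for all $z$. There is an $H$-valued function $\Psi$ of $\xi_1,\dots,\xi_m$ such that*
$$\mathbb E[\xi_j\Psi]=F_j,\qquad\|\Psi\|_\infty\le\sqrt e,\qquad\mathbb E\|\Psi\|_H^2\le e\sum_j\|F_j\|_H^2.$$

*Proof.* For $a$ in the Euclidean unit ball of $\mathbb R^m$, put
$$\psi(a)=\operatorname{Im}\prod_j(1+\mathrm i\,\xi_ja_j).$$
Then $\psi(0)=0$, $\mathbb E[\xi_j\psi(a)]=a_j$, and $|\psi(a)|\le\prod_j(1+a_j^2)^{1/2}\le\sqrt e$. Expanding in products of signs gives, for $a$ and $b$ in the unit ball,
$$\mathbb E\big(\psi(a)-\psi(b)\big)^2\le\sum_{l\text{ odd}}\frac{\|a^{\otimes l}-b^{\otimes l}\|_2^2}{l!}\le\sum_{l\text{ odd}}\frac{l^2}{l!}\|a-b\|_2^2=e\|a-b\|_2^2.$$
Set $\Psi(z)=\psi(F_1(z),\dots,F_m(z))$, and apply this estimate to each term of (1). □

### 2.2. The Random Norm

Fix $0<\lambda\le1$, to be chosen in terms of $\varepsilon$. Set
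$$R=\frac{k+1}{\lambda^2},\qquad N=\lceil3R\ln R\rceil,\qquad d=\lceil64RN\rceil,\qquad s=\sqrt{\frac{k+1}{d}}.$$
Then $N\ge\max\{k+1,10\}$, and
$$s^2\le\frac{\lambda^2}{64N},\qquad s\sqrt{k+1}\le\frac\lambda8.\tag{2}$$

Let $V:H\to\mathbb R^d$ have independent Gaussian entries of mean 0 and variance $1/d$ in the Haar basis. Put $x_z=V\kappa_z$. Let $X$ be $\mathbb R^d$ with the norm whose dual norm is
$$\|y\|_*=\max\Big\{\max_{z\in\Omega}|\langle x_z,y\rangle|,\ \lambda\|y\|_2\Big\}.$$

For $A\subseteq\Omega$, let $\Pi_A$ be the orthogonal projection of $\mathbb R^d$ onto $E_A=VH_A$. Define the *residuals*
$$r_{A,z}=V(I-\pi_A)\kappa_z.$$
The function $V^*y\in H$ takes the value $\langle x_z,y\rangle$ at $z$, and $\langle x_z,y\rangle=(\pi_AV^*y)(z)+\langle r_{A,z},y\rangle$. By the maximum principle, for every $A$ and $y$,
$$\max_z|\langle x_z,y\rangle|\le\max_{a\in A}|\langle x_a,y\rangle|+\max_z|\langle r_{A,z},y\rangle|.\tag{3}$$

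Given a sequence $z_1,z_2,\dots$ in $\Omega$, we write $A_i=\{z_1,\dots,z_{i-1}\}$ and $r_i=r_{A_i,z_i}$.

**Lemma 2.4.** *Let $\mathcal F\subset H$ have at most $16^k$ elements. With positive probability, all of the following hold.*

**(V1)** *If $|A|\le N$ and $F\in H_A$, then $\frac12\|F\|_H\le\|VF\|_2\le\frac32\|F\|_H$.*

**(V2)** *If $F\in\mathcal F$, then $\|VF\|_2\le2\|F\|_H$, and $|\langle x_z,VF\rangle-F(z)|\le2\lambda\|F\|_H$ for all $z$.*

**(V3)** *Every sequence $z_1,\dots,z_N$ satisfies $\sum_{i\le N}\|\Pi_{A_i}r_i\|_2^2\le\lambda^2N/8$.*

**(V4)** *For every centered Gaussian distribution on $\mathbb R^d$, there is a set $A$ with $|A|\le d^2$ such that a vector $y$ with that distribution satisfies*
$$\mathbb E_y\max_z|\langle r_{A,z},y\rangle|\le4\lambda\big(\mathbb E\|y\|_2^2\big)^{1/2}.$$

*Proof.* On a fixed subspace of dimension $l\le d$, all singular values of $V$ lie within $(\sqrt l+t)/\sqrt d$ of 1, except with probability at most $2e^{-t^2/2}$ [Davidson and Szarek 2001].

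For (V1), take $t=\sqrt d/4$. There are at most $2^{kN}$ nonempty sets $A$ to consider, and $d\ge64kN$. The failure probability is at most $2e^{-kN}$.

For (V2), apply the same estimate to the span of $F$ and $\kappa_z$, with $t=4\sqrt k$. The singular values then lie within $5s\le1$ of 1. Hence $\|VF\|_2\le2\|F\|_H$, and the error in the inner product is at most $15s\sqrt{k+1}\,\|F\|_H\le2\lambda\|F\|_H$. The total failure probability is at most $2\cdot32^ke^{-8k}\le2e^{-4k}$.

The other two properties rest on one observation. For a fixed sequence, the vectors $(I-\pi_{A_i})\kappa_{z_i}$ are pairwise orthogonal and have norm at most $\sqrt{k+1}$. We can therefore write
$$r_i=s_i\gamma_i,\qquad0\le s_i\le s,\tag{4}$$
where the $s_i$ are deterministic and the $\gamma_i$ are independent standard Gaussian vectors in $\mathbb R^d$.

For (V3), note that $E_{A_i}$ is the span of $r_1,\dots,r_{i-1}$. Conditionally on $\gamma_1,\dots,\gamma_{i-1}$, the expectation of $\exp(\|\Pi_{A_i}\gamma_i\|_2^2/4)$ is thus at most $2^{N/2}$. It follows that
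$$\Pr\Big[\sum_{i\le N}\|\Pi_{A_i}\gamma_i\|_2^2>8N^2\Big]\le2^{N^2/2}e^{-2N^2}.$$
By (2), $8N^2s^2\le\lambda^2N/8$. A union bound over the $2^{kN}\le2^{N^2}$ sequences shows that (V3) fails with probability at most $e^{-N^2/2}$.

For (V4), put $M=d^2$. Let $g_1,\dots,g_M$ be independent standard Gaussian vectors in $\mathbb R^d$, independent of $V$. Using the Hilbert–Schmidt norm, define
$$\Theta(V)=\frac1M\,\mathbb E_g\max_{\substack{z_1,\dots,z_M\in\Omega\\ \sigma_1,\dots,\sigma_M=\pm1}}\Big\|\sum_{i\le M}\sigma_ir_ig_i^{\mathsf T}\Big\|_{\rm HS}.$$
We first bound $\mathbb E\Theta$. Condition on the $M\times d$ matrix $G$ with rows $g_i^{\mathsf T}$, and fix the $z_i$ and $\sigma_i$. By (4), the norm above is an $s\|G\|_{\rm op}$-Lipschitz function of $(\gamma_i)$, with mean at most $s\sqrt d\,\|G\|_{\rm HS}$. By Gaussian concentration, the expected maximum over all $2^{(k+1)M}$ choices is at most
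$$s\sqrt d\,\|G\|_{\rm HS}+s\|G\|_{\rm op}\sqrt{2(k+1)M}.$$
We have $\mathbb E\|G\|_{\rm HS}\le\sqrt{Md}$ and $\mathbb E\|G\|_{\rm op}\le\sqrt M+\sqrt d\le2\sqrt M$. Hence
$$\mathbb E\Theta\le s\big(1+2\sqrt{2(k+1)}\big)\le4s\sqrt{k+1}\le\lambda/2.$$
So $\Theta(V)\le4\lambda$ with probability at least $7/8$.

Fix such a $V$. A centered Gaussian vector $y$ is distributed as $Bg_1$ for a $d\times d$ matrix $B$ with $\|B\|_{\rm HS}^2=\mathbb E\|y\|_2^2$. For $i=1,\dots,M$ in turn, choose $z_i$ and $\sigma_i$ to maximize $\sigma_i\langle r_{A_i,z_i},Bg_i\rangle$, breaking ties by a fixed rule. Then
$$\frac1M\sum_i\mathbb E\max_z|\langle r_{A_i,z},Bg_i\rangle|=\frac1M\,\mathbb E\Big\langle B,\sum_i\sigma_ir_ig_i^{\mathsf T}\Big\rangle_{\rm HS}\le4\lambda\|B\|_{\rm HS}.$$
The set $A_i$ is independent of $g_i$. Some value of some $A_i$ therefore satisfies (V4).

The four failure probabilities sum to less than 1. □

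### 2.3. Distances Are Preserved

Set $\tau=\lceil\log_2(40/\varepsilon)\rceil$ and $\lambda=\varepsilon/(40\tau)$. Then $d=O(R^2\ln R)\le C_\varepsilon k^2\log k$, as required. Let $\mathcal F$ consist of the at most $n^2\le16^k$ functions $F_u$ from Claim 1. From now on, fix a map $V$ satisfying (V1)–(V4).

Define $Qu=\sum_zu(z)x_z$. Each $x_z$ has norm at most 1 in $X$, so $\|Qu\|_X\le\|u\|_1$.

Let $u$ be a difference of two distinct points of $\mathcal P_k$. Since $\|F_u\|_H\le4\tau$, we have $2\lambda\|F_u\|_H\le\varepsilon/5$. Claim 1 and (V2) give
$$\|VF_u\|_*\le1+\varepsilon/5,\qquad\langle Qu,VF_u\rangle\ge(1-2\varepsilon/5)\|u\|_1.$$
The distortion of $Q$ on $\mathcal P_k$ is thus at most $(1+\varepsilon/5)/(1-2\varepsilon/5)\le1+\varepsilon$.

### 2.4. The Norm Has Cotype 2

We begin by selecting the branches on which values will be changed.

**Lemma 2.5.** *If $\sum_j\|y_j\|_2^2\le\lambda^{-2}$, there is a set $A$ with $|A|<N$ such that every $z\in\Omega$ satisfies*
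$$\text{(a)}\quad\sum_j\langle x_z,(I-\Pi_A)y_j\rangle^2\le\frac1{\ln R},\qquad\qquad\text{(b)}\quad\|\Pi_Ar_{A,z}\|_2\le\lambda.$$

*Proof.* Start with $A=\emptyset$. As long as some $z$ violates (a) or (b), add it to $A$. Suppose that this continues for $N$ steps. By (V3), at most $N/8$ of the added points violate (b).

The quantity $\sum_j\|(I-\Pi_A)y_j\|_2^2$ is initially at most $\lambda^{-2}$ and never increases. Adding a point that violates (a) decreases it by
$$\frac{\sum_j\langle x_z,(I-\Pi_A)y_j\rangle^2}{\|(I-\Pi_A)x_z\|_2^2}\ge\frac{4}{9(k+1)\ln R},$$
where we used (V1) to bound $\|x_z\|_2$. There are therefore at most $\frac94R\ln R\le\frac34N$ such steps. Since $\frac18N+\frac34N<N$, this is a contradiction. □

The next proof interpolates prescribed values on $A$ by means of (V1), much as dual certificates are built from restricted isometries in Candès and Tao [2005].

**Lemma 2.6.** *If $\sum_{j\le m}\|y_j\|_*^2\le1$, there is an $\mathbb R^d$-valued function $\Phi$ of $\xi_1,\dots,\xi_m$ such that*
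$$\mathbb E[\xi_j\Phi]=y_j\quad\text{for all }j,\qquad\big(\mathbb E\|\Phi\|_*^2\big)^{1/2}\le K,$$
*where $K$ is a universal constant.*

*Proof.* The hypothesis implies $\sum_j\|y_j\|_2^2\le\lambda^{-2}$. Take $A$ from Lemma 2.5, and put $F_j=\pi_AV^*y_j$. The maximum principle gives $\|F_j\|_\infty\le\|y_j\|_*$, and (V1) gives $\|F_j\|_H\le\frac32\|y_j\|_2$. Lemma 2.3 now supplies $\Psi$ with
$$\mathbb E[\xi_j\Psi]=F_j,\qquad\|\Psi\|_\infty\le\sqrt e,\qquad\big(\mathbb E\|\Psi\|_H^2\big)^{1/2}\le\frac{3\sqrt e}{2\lambda}.$$

The map $\pi_AV^*:E_A\to H_A$ is the adjoint of $V:H_A\to E_A$. By (V1), it has an inverse of norm at most 2. Composing that inverse with $\pi_A$ gives a linear map $L:H\to E_A$ of norm at most 2. The vector $LF$ is the unique element of $E_A$ satisfying
$$\langle x_a,LF\rangle=F(a)\qquad\text{for all }a\in A.$$
Since $F_j(a)=\langle x_a,y_j\rangle$ on $A$, we have $LF_j=\Pi_Ay_j$. Put $y_j'=(I-\Pi_A)y_j$, and define
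$$\Phi=L\Psi+\sum_j\xi_jy_j'.$$
Then $\mathbb E[\xi_j\Phi]=\Pi_Ay_j+y_j'=y_j$. We bound the two terms separately.

The vector $L\Psi$ lies in $E_A$, so (b) gives $|\langle r_{A,z},L\Psi\rangle|\le\lambda\|L\Psi\|_2$ for all $z$. By (3),
$$\|L\Psi\|_*\le\sqrt e+\lambda\|L\Psi\|_2\le\sqrt e+2\lambda\|\Psi\|_H.$$
Hence $(\mathbb E\|L\Psi\|_*^2)^{1/2}\le4\sqrt e$.

For the second term, let $y=\sum_jg_jy_j'$, where the $g_j$ are independent standard Gaussian scalars. Then $\mathbb E\|y\|_2^2\le\lambda^{-2}$. By (a), each $\langle x_z,y\rangle$ has variance at most $1/\ln R$. Apply (3) again, this time with the set of at most $d^2$ points that (V4) provides for $y$. We obtain
$$\mathbb E\|y\|_*\le\sqrt{\frac{2\ln(2d^2)}{\ln R}}+4+1\le C,$$
because $R\ge3$ and $d=O(R^2\ln R)$. Kahane's inequality and the comparison of signs with Gaussians give
$$\Big(\mathbb E\Big\|\sum_j\xi_jy_j'\Big\|_*^2\Big)^{1/2}\le C\,\mathbb E\|y\|_*.$$
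Both terms are thus bounded by universal constants. □

To finish the proof of Theorem 2.1, take $u_1,\dots,u_m\in X$. Choose $y_j$ with $\sum_j\|y_j\|_*^2\le1$ and $\sum_j\langle u_j,y_j\rangle=(\sum_j\|u_j\|^2)^{1/2}$. With $\Phi$ from Lemma 2.6,
$$\Big(\sum_j\|u_j\|^2\Big)^{1/2}=\mathbb E\Big\langle\sum_j\xi_ju_j,\Phi\Big\rangle\le K\Big(\mathbb E\Big\|\sum_j\xi_ju_j\Big\|^2\Big)^{1/2}.$$
Therefore $C_2(X)\le K$. □

## 3. Spaces of Finite Cotype Require Superlogarithmic Dimension

**Theorem 3.1.** *Let $k\ge2$, and suppose that $G_k$ or $\mathcal P_k$ embeds with distortion at most $D$ into a normed space $X$ of dimension $d$.*

*(i) There is a universal constant $c>0$ such that*
$$d\ge\frac{c\,k^2}{C_2(X)^2D^4(\log k)^2}.$$

*(ii) If $2\le q<\infty$ and $C_q(X)\le K$, then, for some $c(q,K,D)>0$,*
$$d\ge c(q,K,D)\,\frac{k^{3/2}}{(\log k)^{1+q/2}}.$$

The *type $p$ constant* $T_p(Y)$ is the least $T$ such that $(\mathbb E\|\sum_j\xi_jy_j\|^2)^{1/2}\le T(\sum_j\|y_j\|^p)^{1/p}$ for all finite sequences in $Y$. We use four classical facts, in which $1/p+1/q=1$ and $g$ is a standard Gaussian vector. For the first three, see Pisier [1989].

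* **(F1)** *Pisier's bound on the Rademacher projection.* If $\dim X=d$, then $T_p(X^*)\le C\log(2d)\,C_q(X)$.
* **(F2)** *The $\ell$-position of Figiel and Tomczak-Jaegermann, with Pisier's bound.* A $d$-dimensional space $X$ can be identified with $\mathbb R^d$ so that $\mathbb E\|g\|_X\cdot\mathbb E\|g\|_{X^*}\le Cd\log(2d)$.
* **(F3)** *Sudakov's inequality.* For every $\alpha>0$, a bounded set $B\subset\mathbb R^d$ contains a Euclidean net with at most $e^\alpha$ points and radius $C\alpha^{-1/2}\,\mathbb E\sup_{x\in B}\langle x,g\rangle$.
* **(F4)** *Maurey's lemma* [Pisier 1981]. If $B$ lies in the unit ball of $Y$, then every point of its convex hull is within $2T_p(Y)m^{-1/q}$ of an average of $m$ points of $B$, with repetitions allowed.

### 3.1. From an Embedding to a Martingale

A sequence $f_1,\dots,f_k$ is *predictable* if each $f_t$ is a function of $\xi_1,\dots,\xi_{t-1}$. The passage from diamonds to bounded trees in the next claim is known; see Johnson and Schechtman [2009].

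**Claim 2.** *Under the hypothesis of Theorem 3.1, there is a predictable sequence in the unit ball of $X^*$ with $\mathbb E\|\sum_{t\le k}\xi_tf_t\|\ge k/D$.*

*Proof.* Scale the embedding $\phi$ as in the definition of distortion. The *slope* of a level $i$ edge $(S,S')$ is $\mu=2^{i-k}(\phi(S')-\phi(S))$, which has norm at most 1. The two level $i+1$ edges through $S_b$ have slopes $\mu\pm v^{(b)}$, where
$$v^{(b)}=2^{i-k}\big(2\phi(S_b)-\phi(S)-\phi(S')\big).$$
The length of the diagonal gives $\|v^{(0)}-v^{(1)}\|\ge2/D$. Choose $b$ with $\|v^{(b)}\|\ge1/D$, and use a random sign to pass to one of the two edges through $S_b$.

Starting from level 0, after $k$ steps we reach a slope $\mu_k=\mu_0+\sum_t\xi_tv_t$ of norm at most 1. The $v_t$ are predictable and have norm at least $1/D$. Let $f_t$ be a norming functional for $v_t$. Then
$$\mathbb E\Big\|\sum_t\xi_tf_t\Big\|\ge\mathbb E\Big\langle\mu_k,\sum_t\xi_tf_t\Big\rangle=\sum_t\mathbb E\|v_t\|\ge\frac kD.\qquad□$$

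Suppose that the $f_t$ are predictable and lie in the unit ball of a space $Y$, and write $Z=\sum_{t\le k}\xi_tf_t$. If $\|x\|_{Y^*}\le1$, then $\mathbb Ee^{a\langle x,Z\rangle}\le e^{a^2k/2}$ for all real $a$. Hence every finite subset $\mathcal C$ of the unit ball of $Y^*$ satisfies
$$\mathbb E\max_{x\in\mathcal C}\langle x,Z\rangle\le\sqrt{2k\ln|\mathcal C|}.\tag{5}$$

**Lemma 3.2.** *For any identification of a finite-dimensional $Y$ with $\mathbb R^d$, and any $\alpha>0$,*
$$\mathbb E\|Z\|_Y\le\sqrt{2k\alpha}+\frac{C\,\mathbb E\|g\|_Y}{\sqrt\alpha}\Big(\sum_t\mathbb E\|f_t\|_2^2\Big)^{1/2}.$$

*Proof.* Let $\mathcal C$ be the net that (F3) gives in the unit ball of $Y^*$, and let $\rho$ be its radius. Then $\|Z\|_Y\le\max_{x\in\mathcal C}\langle x,Z\rangle+\rho\|Z\|_2$. Apply (5) and the identity $\mathbb E\|Z\|_2^2=\sum_t\mathbb E\|f_t\|_2^2$. □

### 3.2. Cotype 2

**Lemma 3.3.** *If $\dim Y\le d$, every predictable sequence in the unit ball of $Y$ satisfies*
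$$\mathbb E\Big\|\sum_{t\le k}\xi_tf_t\Big\|\le C\sqrt{k\,T_2(Y)}\;d^{1/4}.$$

*Proof.* We may replace $Y$ by the span of the values of the $f_t$. Choose coordinates in which $\frac1k\sum_t\mathbb Ef_tf_t^{\mathsf T}=I$. Then $\sum_t\mathbb E\|f_t\|_2^2\le kd$.

Listing the values of the $f_t$, we can write $I=\sum_ip_iy_iy_i^{\mathsf T}$, where $(p_i)$ is a probability vector and $\|y_i\|_Y\le1$. So $g$ is distributed as $\sum_i\sqrt{p_i}\,g_iy_i$ with independent standard Gaussian scalars $g_i$. Since these are symmetric, $\mathbb E\|g\|_Y\le T_2(Y)$. Now apply Lemma 3.2 with $\alpha=T_2(Y)\sqrt d$. □

Claim 2, Lemma 3.3 and (F1) give
$$k\le CD^2C_2(X)\sqrt d\,\log(2d).$$
If $d\le k^2$, then $\log(2d)\le3\log k$, and Theorem 3.1(i) follows. If $d>k^2$, it is immediate.

The exponent $1/4$ in Lemma 3.3 cannot be lowered. The dual of the space in Theorem 2.1, with $\varepsilon=1$, has dimension $O(k^2\log k)$. Its type 2 constant is $O(\log k)$ by (F1), yet by Claim 2 it contains a predictable sequence for which the left side is at least $k/2$.

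### 3.3. Arbitrary Finite Cotype

We now prove Theorem 3.1(ii). We may assume that $d\le k^2$, so that $T=T_p(X^*)\le CK\log k$. Put
$$m=\lceil(16TD)^q\rceil,\qquad\alpha=\frac{k}{128D^2},\qquad\beta=\frac{k}{64D^2m}.$$
We have $\beta\ge1$ once $k$ exceeds a threshold depending on $q$, $K$ and $D$. Smaller values of $k$ are handled by decreasing $c(q,K,D)$.

Use the coordinates from (F2). By (F3), the unit ball of $X^*$ contains a Euclidean net $\mathcal N$ with at most $e^\beta$ points and radius $C\beta^{-1/2}\mathbb E\|g\|_X$. Take the sequence from Claim 2, and write $f_t=f_t'+f_t''$, where $f_t'$ is a nearest point of $\mathcal N$. Both parts are predictable. Put $Z'=\sum_t\xi_tf_t'$ and $Z''=\sum_t\xi_tf_t''$.

The vector $Z'/k$ lies in the convex hull of $\pm\mathcal N$. By (F4), it is within $2Tm^{-1/q}$ of an average of $m$ points of $\pm\mathcal N$. There are at most $(2e^\beta)^m\le e^{2\beta m}$ such averages. Choose a norming vector in the unit ball of $X$ for each of them, and call the resulting set $\mathcal C$. Then
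$$\|Z'\|\le\max_{x\in\mathcal C}\langle x,Z'\rangle+4Tkm^{-1/q}.$$
By (5),
$$\mathbb E\|Z'\|\le2\sqrt{k\beta m}+4Tkm^{-1/q}\le\frac{k}{2D}.$$

The vectors $f_t''/2$ lie in the unit ball of $X^*$, and their Euclidean norms are at most the radius of $\mathcal N$. Lemma 3.2 and (F2) give
$$\mathbb E\|Z''\|\le2\sqrt{2k\alpha}+\frac{C\sqrt k\;\mathbb E\|g\|_{X^*}\,\mathbb E\|g\|_X}{\sqrt{\alpha\beta}}\le\frac k{4D}+\frac{C\sqrt k\,d\log(2d)}{\sqrt{\alpha\beta}}.$$

Since $\mathbb E\|Z'+Z''\|\ge k/D$, the last term is at least $k/(4D)$. Therefore
$$d\log(2d)\ge\frac{c\,k^{3/2}}{D^3\sqrt m}.$$
As $m\le2(CKD\log k)^q$ and $\log(2d)\le3\log k$, this completes the proof of Theorem 3.1. □

### 3.4. Consequences for Banach Spaces

**Corollary 3.4.** *Fix $1\le\theta<3/2$. A Banach space $X$ has no finite cotype if and only if the graphs $G_k$ embed, with uniformly bounded distortion, into subspaces of $X$ of dimension $O(k^\theta)$.*

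*Proof.* If $X$ has no finite cotype, it contains every $\ell_\infty^m$ with distortion 2 [Maurey and Pisier 1976]. The planar graph $G_k$ embeds into $\ell_\infty^{O(k)}$ with constant distortion [Krauthgamer et al. 2005]. The converse follows from Theorem 3.1(ii). □

Recall that a Banach space is *superreflexive* if and only if it has an equivalent uniformly convex norm.

**Corollary 3.5.** *Let $X$ be a Banach space. Suppose that, for some $D\ge1$ and $\theta<3/2$, every $n$-point subset of $X$ embeds with distortion at most $D$ into a linear subspace of $X$ of dimension $O((\log n)^\theta)$. The embeddings need not be linear. Then $X$ is superreflexive.*

*Proof.* A space without finite cotype contains every finite metric space with distortion 2. Matoušek [1996] showed that, at any fixed distortion, some $n$-point metric spaces need dimension $n^{\Omega(1)}$ in every normed space. Hence $X$ has finite cotype.

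If $X$ were not superreflexive, it would contain all the $G_k$ with uniformly bounded distortion [Johnson and Schechtman 2009]. Applying the hypothesis to these copies would contradict Theorem 3.1(ii). □

## 4. Conclusions

Among spaces with bounded cotype 2 constant, the Brinkman–Charikar set needs $(\log n)^{2+o(1)}$ dimensions, and that many suffice. Its polynomial dimension in $\ell_1$ and in the nuclear norm thus depends on more than cotype. What cotype alone does force is still enough to exclude the Johnson–Lindenstrauss lemma from every space that is not superreflexive.

Three questions remain open. First, for $2<q<\infty$ we have only placed the exponent between $3/2$ and 2. If it is always 2, then the dimension of the diamond jumps from $\log n$ to about $\log^2n$ as soon as large copies of $\ell_\infty^m$ are forbidden. Second, our bounds for cotype 2 differ by a factor of $(\log\log n)^3$. Third, the embedding uses the point set only through Claim 1, and we do not know whether every series-parallel or planar metric has polylogarithmic dimension in some space of bounded cotype 2 constant.

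## References

BEURLING, A., AND DENY, J. 1958. Espaces de Dirichlet I. Le cas élémentaire. *Acta Math. 99*.

BLEI, R. 2014. The Grothendieck inequality revisited. *Mem. Amer. Math. Soc. 232*.

BRINKMAN, B., AND CHARIKAR, M. 2005. On the impossibility of dimension reduction in $\ell_1$. *J. ACM 52*, 5, 766–788.

BRINKMAN, B., KARAGIOZOVA, A., AND LEE, J. R. 2007. Vertex cuts, random walks, and dimension reduction in series-parallel graphs. In *Proceedings of the 39th ACM Symposium on Theory of Computing*.

CANDÈS, E., AND TAO, T. 2005. Decoding by linear programming. *IEEE Trans. Inform. Theory 51*.

DAVIDSON, K., AND SZAREK, S. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland.

DILWORTH, S., KUTZAROVA, D., OSTROVSKII, M., AND SPECKHOFER, T. 2026. Quotients of $L_1$ by subsequences of the Haar system have cotype 2. arXiv:2609.31542.

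GLUSKIN, E. 1981. Diameter of the Minkowski compactum is approximately equal to $n$. *Funct. Anal. Appl. 15*.

HUANG, H., AND TIKHOMIROV, K. 2026. Cotype of random polytopes. arXiv:2603.04749.

JOHNSON, W., AND LINDENSTRAUSS, J. 1984. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math. 26*, 189–206.

JOHNSON, W., AND NAOR, A. 2010. The Johnson–Lindenstrauss lemma almost characterizes Hilbert space, but not quite. *Discrete Comput. Geom. 43*.

JOHNSON, W., AND SCHECHTMAN, G. 2009. Diamond graphs and super-reflexivity. *J. Topol. Anal. 1*.

KRAUTHGAMER, R., LEE, J. R., MENDEL, M., AND NAOR, A. 2005. Measured descent: A new embedding method for finite metrics. *Geom. Funct. Anal. 15*.

LEDOUX, M., AND TALAGRAND, M. 1991. *Probability in Banach Spaces*. Springer.

LEE, J. R., AND NAOR, A. 2004. Embedding the diamond graph in $L_p$ and dimension reduction in $L_1$. *Geom. Funct. Anal. 14*.

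MATOUŠEK, J. 1996. On the distortion required for embedding finite metric spaces into normed spaces. *Israel J. Math. 93*, 333–344.

MAUREY, B., AND PISIER, G. 1976. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math. 58*.

NAOR, A. 2018. Metric dimension reduction: A snapshot of the Ribe program. In *Proceedings of the International Congress of Mathematicians*. arXiv:1809.02376.

NAOR, A., PISIER, G., AND SCHECHTMAN, G. 2020. Impossibility of dimension reduction in the nuclear norm. *Discrete Comput. Geom. 63*. arXiv:1710.08896.

NAOR, A., AND REN, K. 2026. A threshold phenomenon for embeddings of Euclidean snowflakes and impossibility of dimension reduction. arXiv:2609.01079.

PISIER, G. 1981. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*. École Polytechnique.

PISIER, G. 1986. *Factorization of Linear Operators and Geometry of Banach Spaces*. American Mathematical Society.

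PISIER, G. 1989. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.

REGEV, O. 2013. Entropy-based bounds on dimension reduction in $L_1$. *Israel J. Math. 195*.
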